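\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.02in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\setlist[itemize]{topsep=2pt,itemsep=0pt,leftmargin=5ex}

\title{\Large\bf The Square-Root Complexity of the Dual Newton Method\\ for Group Graphical Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point dual Newton algorithm of Zhang, Zhang, Sun and Toh solves the group graphical Lasso at a linear rate that improves as the proximal parameter $\sigma$ grows, just as for polyhedral regularizers. We ask what a large $\sigma$ costs in semismooth Newton steps, and whether non-polyhedrality matters there. Fix the dimensions, and let the data and the initial dual value be bounded. We prove that the Newton method with a Wolfe line search solves a subproblem to accuracy $\epsilon$ in $O(\sqrt\sigma+\log(1/\epsilon))$ steps, and that the order $\sqrt\sigma$ is attained with three $4\times4$ covariance matrices. Near the solution, the worst-case order is $\sigma^{1/3}$, up to a logarithm, for every instance in which two of the estimated graphs have a common edge. For the ordinary graphical Lasso, $O(\log^2\sigma+\log(1/\epsilon))$ steps suffice. None of these results assumes strict complementarity, and the lower bounds also hold for backtracking.
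\end{abstract}

{\small\noindent{\bf Keywords.} Group Graphical Lasso, Semismooth Newton Method, Iteration Complexity, Quantitative Sard Theorem

\noindent{\bf AMS Subject Classification.} 90C25, 90C53, 90C60, 14P10.}

\section{Introduction}

Let $S=(S^{(1)},\dots,S^{(K)})$ be the sample covariance matrices of $p$ variables in $K$ classes. The group graphical Lasso (GGL) of Danaher, Wang and Witten \cite{DWW} estimates the $K$ precision matrices by minimizing $f(\Theta)+\cP(\Theta)$, where $\lambda_1,\lambda_2>0$ and
\begin{equation}\label{model}
\begin{aligned}
f(\Theta)&=\sum_{k=1}^K\big(-\log\det\Theta^{(k)}+\ip{S^{(k)}}{\Theta^{(k)}}\big),\\
\cP(\Theta)&=\sum_{i\ne j}\Big(\lambda_1\sum_k|\Theta^{(k)}_{ij}|+\lambda_2\Big(\sum_k|\Theta^{(k)}_{ij}|^2\Big)^{1/2}\Big).
\end{aligned}
\end{equation}
For $K=1$ this is the graphical Lasso, whose regularizer is polyhedral. For $K\ge2$ the regularizer is not polyhedral.

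Zhang, Zhang, Sun and Toh \cite{ZZST} introduced the proximal point dual Newton algorithm (PPDNA) for this model. Given a center $(\Omega_0,\Theta_0)$ and a parameter $\sigma>0$, one outer iteration maximizes
\begin{equation}\label{dual}
\Upsilon(X)=\min_{\Omega,\Theta}\Big\{f(\Omega)+\cP(\Theta)+\ip{\Omega-\Theta}{X}+\frac1{2\sigma}\|(\Omega,\Theta)-(\Omega_0,\Theta_0)\|^2\Big\}
\end{equation}
by a semismooth Newton method with a line search. They proved that the outer iterations contract by a factor that can be made arbitrarily small by increasing $\sigma$. The same holds for the polyhedral fused regularizer \cite{FGL}, so at the outer level non-polyhedrality is harmless. The price of a large $\sigma$ is attributed in \cite[Section 5.4.2]{ZZST} to the conditioning of the Newton systems. On bounded level sets, however, an explicit preconditioner removes this dependence on $\sigma$; see \eqref{equiv} below. This leads to our question: \emph{how does the number of Newton steps depend on $\sigma$, and does it detect that the regularizer is not polyhedral?}

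The analyses of the inner method in \cite{LST,FGL,ZZST}, and in recent work such as \cite{Deng,WLL}, establish convergence for each fixed $\sigma$ and do not count the steps. The dependence of the linear systems on $\sigma$ is studied for linear programming in \cite{LP}. The general theory of damped Newton methods gives a count that is quadratic in the condition number (see, e.g., \cite{FG}), which here means $O(\sigma^2\log(1/\epsilon))$. The slow examples of Cartis, Gould and Toint \cite{CGT} concern specially constructed nonconvex functions and the dependence on the accuracy.

It is well known that curved constraints shorten Newton steps; this is the mechanism of the Maratos effect \cite[Chapter 15]{NW}. A tangential step of length $h$ gains about $h$ in the objective and loses about $\sigma h^4$ in a quadratic penalty, which suggests $\sigma^{1/3}$ steps. The closest quantitative work that we know is that of Brooks \cite{Brooks}, whose experiments with the Levenberg--Marquardt method in a planar valley show an exponent equivalent to $0.33$. We prove that $1/3$ is the correct exponent for the GGL subproblem near the solution, but not globally. The overshoot that shortens the steps can also keep a wrong edge in the model, and this raises the exponent to $1/2$.

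Our results are as follows. The dimensions are fixed, and the data and the initial dual value are bounded.
\begin{itemize}
\item[1.] With a Wolfe line search, accuracy $\epsilon$ is reached in $O(\sqrt\sigma+\log(1/\epsilon))$ steps (Theorem \ref{upper}). The order $\sqrt\sigma$ is attained for $p=4$ and $K=3$ (Theorem \ref{far}). For each fixed $S$ the exponent is smaller than $1/2$, yet one fixed pair of $2\times2$ matrices already requires order $\sigma^{2/5}$ steps.
\item[2.] From a small initial gap $\Delta$, the term $\sqrt\sigma$ improves to $(\sigma\Delta)^{1/3}\log(2+\sigma\Delta)$. This is sharp up to the logarithm for \emph{every} instance whose solution has an edge common to two graphs (Theorem \ref{near}). Such edges are what the GGL regularizer is designed to produce.
\item[3.] If no iterate has an edge common to two graphs, and in particular if $K=1$, then $O(\log^2\sigma+\log(1/\epsilon))$ steps suffice. Thus non-polyhedrality changes the cost from polylogarithmic to polynomial in $\sigma$.
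\end{itemize}
The lower bounds hold both for Wolfe steps and for the backtracking rule of \cite{ZZST}. For backtracking we prove upper bounds only locally and under strict complementarity (Proposition \ref{back}).

Section \ref{sec:pre} rewrites the subproblem and estimates a single Newton step. The upper bounds are proved in section \ref{sec:up} and the lower bounds in section \ref{sec:low}. Section \ref{sec:end} lists what remains open.

\medskip\noindent{\it Notation.}
\begin{itemize}
\item $\mathbb Z$ is the space of $K$-tuples of symmetric $p\times p$ matrices, with the trace inner product.
\item An \emph{edge} is an ordered pair $e=(i,j)$ with $i\ne j$. For $x\in\mathbb Z$, the vector $x_e\in\mathbb R^K$ has entries $x_{ek}=x^{(k)}_{ij}$, and $x_\circ$ is the diagonal part of $x$.
\item An edge $e$ is \emph{shared} in $\Theta\in\mathbb Z$ if $\Theta_e$ has at least two nonzero entries.
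\item The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p,K,\lambda_1,\lambda_2$, the line search parameters and the bound $R$ in \eqref{bounded}. We write $a\asymp b$ for $cb\le a\le Cb$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{The dual subproblem as a penalty function}

Let $z_e=z_e(x)$ be the soft-thresholded vector with entries ${\rm sign}(x_{ek})(|x_{ek}|-\lambda_1)_+$. Then $\cP$ is the support function of the compact convex set
$$\cC=\{x\in\mathbb Z:\ x_\circ=0,\ \|z_e(x)\|\le\lambda_2\text{ for all }e\}.$$
Put $x=X+\Theta_0/\sigma$ and $B=S-(\Omega_0+\Theta_0)/\sigma$. Expanding the square in \eqref{dual} gives $-\Upsilon(X)=F(x)-pK-\|(\Omega_0,\Theta_0)\|^2/(2\sigma)$, where
$$F=g+q,\qquad g(x)=\sum_k{\rm tr}\,\psi_\sigma(B^{(k)}+x^{(k)}),\qquad q(x)=\frac\sigma2\,{\rm dist}^2(x,\cC),$$
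and $\psi_\sigma(a)=1+\max_{\omega>0}\{\log\omega-a\omega-\omega^2/(2\sigma)\}$. We minimize $F$ from a point $x_0$, and assume throughout that
\begin{equation}\label{bounded}
\|S\|,\ \|\Omega_0\|,\ \|\Theta_0\|,\ F(x_0)\ \le\ R.
\end{equation}
For example, a fixed $X_0\in\cC$ with all $S^{(k)}+X_0^{(k)}\succ0$ satisfies this with $R$ independent of $\sigma\ge1$. Unlike \cite[Algorithm 1]{ZZST}, we do not ask $X_0$ to be positive definite, since the dual solution of the GGL model has zero diagonal. Let
$$\cL=\{x:F(x)\le R\},\qquad g_\infty(x)=-\sum_k\log\det(S^{(k)}+x^{(k)}).$$

\begin{lemma}\label{level}
There are constants $\sigma_0,c_0,C_0$ such that, for $\sigma\ge\sigma_0$, the set
$\cD=\{x:\|x\|\le C_0,\ S^{(k)}+x^{(k)}\succeq c_0I\ \forall k\}$
contains the $c_0$-neighborhood of $\cL$. Moreover, $q\le C$ on $\cL$, and on $\cD$ we have
$$cI\preceq\nabla^2g\preceq CI,\qquad\|\nabla g\|\le C,\qquad|g-g_\infty|+\|\nabla g-\nabla g_\infty\|\le C/\sigma.$$
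\end{lemma}
\begin{proof}
The choice $\omega=1$ gives $\psi_\sigma(a)\ge-a$, so $g(x)\ge-C(1+\|x\|)$. As $\cC$ is bounded, on $\cL$ we get $\|x\|\le C$, $q\le C$, and $\psi_\sigma(a)\le C'$ for every eigenvalue $a$ of every $B^{(k)}+x^{(k)}$. The choice $\omega=\exp(C'+1)$ then gives $a\omega\ge1$ once $\sigma\ge\omega^2$. Since $B=S+O(1/\sigma)$, this yields $\cD$.

The maximizing $\omega$ solves $1/\omega-\omega/\sigma=a$, and $\psi_\sigma'=-\omega$, $\psi_\sigma''=(\omega^{-2}+\sigma^{-1})^{-1}$. Hence $\psi_\sigma=-\log+O(1/\sigma)$, together with two derivatives, on compact subsets of $(0,\infty)$. The eigenvalues of $\nabla^2g$ are divided differences of $\psi_\sigma'$, and the estimates follow.
\end{proof}

From now on $\sigma\ge\sigma_0$, with $\sigma_0\ge2$ enlarged when necessary. We write $x^*$ for the minimizer of $F$ and $F^*=F(x^*)$.

\subsection{The generalized Hessian and the Newton method}

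The gradient $v=\nabla q(x)=\sigma(x-\Pi_\cC(x))={\rm Prox}_{\sigma\cP}(\sigma x)$ is the sparse primal estimate attached to $x$. Explicitly, $v_\circ=\sigma x_\circ$ and $v_e=w_ez_e$, where
$$u_e=\|v_e\|=\sigma(\|z_e\|-\lambda_2)_+,\qquad w_e=\frac{u_e}{\lambda_2+u_e/\sigma}.$$
Note that $w_e\le\sigma$, that $w_e$ is a $\lambda_2^{-1}$-Lipschitz function of $u_e$, and that $w_e\asymp u_e$ on $\cD$. The edge $e$ is \emph{active} at $x$ if $u_e>0$, and \emph{shared} at $x$ if it is shared in $v$. The \emph{pattern} of $x$ is the array of signs of the $v_{ek}$.

For an active edge, let $n_e=z_e/\|z_e\|$, and let $\Lambda_e$ be the coordinate projector onto the support of $z_e$. The generalized Hessian of \cite{ZZST} is $H=\nabla^2g+\sigma\cW$. Here $\cW$ is the identity on the diagonal part, is zero on inactive edges, and on active edges is given by
\begin{equation}\label{W}
\sigma\cW_e=\sigma n_en_e^T+w_e(\Lambda_e-n_en_e^T).
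\end{equation}
Where $v$ is not differentiable, this fixes one of the choices permitted there. By Lemma \ref{level},
\begin{equation}\label{equiv}
c(I+\sigma\cW)\preceq H\preceq C(I+\sigma\cW)\quad\text{on }\cD.
\end{equation}
Thus $I+\sigma\cW$, which \eqref{W} diagonalizes, is a preconditioner whose quality does not depend on $\sigma$.

Let $G=\nabla F(x)$, $d=-H^{-1}G$, $\delta=\ip{d}{Hd}^{1/2}$ and $\phi(\alpha)=F(x+\alpha d)$, so that $\phi'(0)=-\delta^2$. Fix $0<\mu<\nu<1$ and $0<\rho<1$. The next iterate is $x^+=x+\alpha d$, where $\alpha\in(0,1]$ satisfies
\begin{equation}\label{armijo}
\phi(\alpha)\le\phi(0)-\mu\alpha\delta^2
\end{equation}
and is selected by one of two rules.
\begin{itemize}
\item \emph{Backtracking}: $\alpha$ is the largest of $1,\rho,\rho^2,\dots$ that satisfies \eqref{armijo}.
\item \emph{Wolfe}: $\alpha$ is arbitrary subject to \eqref{armijo} and, if $\alpha<1$, to $\phi'(\alpha)\ge-\nu\delta^2$.
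\end{itemize}
A Wolfe step always exists: if $\alpha=1$ fails, take the $\alpha>0$ with equality in \eqref{armijo}. We study
$$N(\epsilon)=\min\{j:\ F(x_j)-F^*\le\epsilon\}.$$

\subsection{Estimates for one Newton step}

Let $T$ be the orthogonal projector that removes the diagonal part and, on each active edge, the component along $n_e$. Since $Tv=0$, the \emph{tangential gradient} is $t=TG=T\nabla g$. The linear prediction of $v$ after a full step is
\begin{equation}\label{vhat}
\hat v=v+\sigma\cW d=-\nabla g-\nabla^2g\,d.
\end{equation}
For an active edge put $\hat u_e=\ip{n_e}{\hat v_e}=u_e+\sigma\ip{n_e}{d_e}$.

Suppose that $e$ is active at both $x$ and $x'$, and let $\beta_e=\|z'_e\|-\|z_e\|-\ip{n_e}{x'_e-x_e}$. Then
\begin{equation}\label{beta}
\frac{\lambda_2}2\|n'_e-n_e\|^2\le\beta_e\le\ip{n_e'-n_e}{x_e'-x_e},\qquad\|n_e'-n_e\|\le\frac{\|x_e'-x_e\|}{\lambda_2}.
\end{equation}
Indeed, $x_e-z_e$ is the projection of $x_e$ onto the cube $[-\lambda_1,\lambda_1]^K$. Hence $\ip{n_e}{x_e'-x_e}\le\ip{n_e}{z_e'-z_e}$ and $\beta_e\ge\|z_e'\|(1-\ip{n_e}{n_e'})$, which gives the first inequality. The second holds because $\|z_e\|$ is convex in $x_e$ with gradient $n_e$. The third holds because soft-thresholding and projection onto a ball are nonexpansive.

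\begin{lemma}\label{step}
For $x\in\cL$ the following hold.
\begin{itemize}
\item[(a)] $\displaystyle\delta\asymp\frac{\|G\|}{\sqrt\sigma}+\Big(\sum_{v_{ek}=0}t_{ek}^2+\sum_{v_{ek}\ne0}\frac{t_{ek}^2}{1+u_e}\Big)^{1/2}$.
\item[(b)] $\|d\|\le C\delta\le C$, \ $\|\hat v\|\le C$, \ $\|v\|\le C(1+\sqrt\sigma\delta)$ \ and \ $\|t\|^2\le C(1+\sqrt\sigma\delta)\delta^2$.
\item[(c)] $c\|G\|^2/\sigma\le F(x)-F^*\le C\sigma\delta^2$.
\item[(d)] $u_e(x+\alpha d)\ge(1-\alpha)u_e+\alpha\hat u_e$ for active $e$ and $\alpha\in[0,1]$.
\item[(e)] If \eqref{armijo} holds, then $\|v^+-v\|^2\le2\sigma\alpha\delta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The operator $I+\sigma\cW$ has eigenvalue $1+\sigma$ on $\ker T$, eigenvalue $1+w_e$ on the range of $\Lambda_e-n_en_e^T$, and eigenvalue $1$ on the coordinates with $v_{ek}=0$. With \eqref{equiv} this gives (a). Part (b) follows from (a), \eqref{vhat}, $v=G-\nabla g$ and $\|v\|^2=2\sigma q\le C\sigma$. Part (d) is the convexity of $\|z_e\|$.

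Both $g$ and $q$ are convex, and $\nabla q$ is $\sigma$-Lipschitz. Therefore, for all $y,y'$,
$$\frac{\|v(y')-v(y)\|^2}{2\sigma}\le q(y')-q(y)-\ip{v(y)}{y'-y}\le F(y')-F(y)-\ip{G(y)}{y'-y}.$$
The choice $(y,y')=(x,x^+)$ gives (e). The choice $(x^*,x)$, together with $\|x-x^*\|^2\le C(F(x)-F^*)$, gives the first half of (c). The second half follows from $F(x)-F^*\le C\|G\|^2$ and (a).
\end{proof}

The stopping criterion (A$'$) of \cite{ZZST} uses a duality gap, which is at least $F(x)-F^*$. This gap is the difference of the values of $\cP(\cdot)-\ip{\cdot}{x}+\|\cdot\|^2/(2\sigma)$ at $-\nabla g$ and at $v$, so it is at most $C\|G\|\le C(\sigma(F(x)-F^*))^{1/2}$. Our bounds on $N(\epsilon)$ therefore apply to the duality gap as well, with $\log(\sigma/\epsilon)$ in place of $\log(1/\epsilon)$.

\begin{lemma}\label{smooth}
Let $x\in\cL$ and $\|d\|\le\min\{c_0,\lambda_2\}/2$. Suppose that, for every edge active at $x$, the signs of $z_e$ are constant on the segment $[x,x+d]$. For these edges put
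$$b_e=\sigma\|(\Lambda_e-n_en_e^T)d_e\|^2,\qquad u_e(\alpha)=\sigma(\|z_e(x+\alpha d)\|-\lambda_2).$$
\begin{itemize}
\item[(a)] For $\alpha\in[0,1]$, we have $u_e(\alpha)-(1-\alpha)u_e-\alpha\hat u_e\asymp\alpha^2b_e$.
\item[(b)] If the pattern is constant on the segment, then the step size of either rule satisfies
$\alpha+\alpha^3\max_e b_e/(1+u_e)\ge c$.
\end{itemize}
\end{lemma}
\begin{proof}
On the segment, $z_e(x+\alpha d)=z_e+\alpha\Lambda_ed_e$. Hence $u_e'(0)=\hat u_e-u_e$ and $u_e''(\alpha)=b_e\|z_e\|^2/\|z_e+\alpha\Lambda_ed_e\|^3\asymp b_e$, which proves (a). By \eqref{W}, $u_e'(0)^2+(1+u_e)b_e\le C\sigma\delta^2$. If the pattern is constant, then
$$\phi''(\alpha)\le C\|d\|^2+\sigma\|d_\circ\|^2+\frac1\sigma\sum_e\big(u_e'(\alpha)^2+u_e(\alpha)u_e''(\alpha)\big)\le C\delta^2\Big(1+\alpha^2\max_e\frac{b_e}{1+u_e}\Big).$$
A Wolfe step $\alpha<1$ has $\phi'(\alpha)-\phi'(0)\ge(1-\nu)\delta^2$. For a backtracking step $\alpha<1$, convexity gives the same inequality at the rejected value $\alpha/\rho$. Integrating $\phi''$ proves (b).
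\end{proof}

\section{Upper bounds on the number of Newton steps}\label{sec:up}

We call a step \emph{short} if $\alpha<\alpha_*$, for a constant $\alpha_*$ chosen below, and \emph{long} otherwise. Runs of short steps are limited by the potential
$$\Psi(x)=\sum_e\log(1+u_e)\ge0.$$
Long steps are counted by measuring the set of values that $F$ takes where $\delta$ is small.

\subsection{Short steps}

\begin{lemma}\label{short}
There is a constant $\alpha_*\in(0,1)$ such that, under the Wolfe rule, every run of consecutive short steps ending at an iterate $x$ has length at most $C(1+\Psi(x))$.
\end{lemma}
\begin{proof}
Let $Q$ be the number of possible patterns and $m=2^Q$. It suffices to show that $\Psi$ increases by at least $1$ over any $m$ consecutive short steps. Suppose that it does not. Below, $c$ and $C$ do not depend on $\alpha_*$, which is taken sufficiently small in terms of them and of $m$.

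By Lemma \ref{step}(b,d), each $\log(1+u_e)$ decreases by at most $C\alpha_*$ per step. Over the $m$ steps, the decreases therefore total at most $1$, and the increases at most $2$. Thus
\begin{equation}\label{comp}
\text{each }1+u_e\text{ varies by a factor less than }8\text{ over these }m+1\text{ iterates.}
\end{equation}

\noindent\emph{Claim. If two of these iterates $x_i,x_j$, $i<j$, have the same pattern, then $M=\max_{i\le l\le j}\delta_l$ is attained neither at $i$ nor at $j$.}

\smallskip
Given the claim, in any interval of indices a maximizer of $\delta_l$ has a pattern that occurs nowhere else in the interval. Delete this index and apply induction to the two remaining intervals, as in the lower bound for conflict-free colorings \cite{ELRS}. It follows that an interval with at most $Q$ patterns has fewer than $2^Q$ indices, a contradiction.

To prove the claim, suppose that $M\in\{\delta_i,\delta_j\}$. By Lemma \ref{step}(b,e) and \eqref{beta}, for $i\le l\le j$,
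$$\|x_l-x_i\|+\|t(x_j)-t(x_i)\|+\sigma^{-1/2}\|G(x_j)-G(x_i)\|\le Cm\sqrt{\alpha_*}\,M.$$
Lemma \ref{step}(a) and \eqref{comp} give $\delta_j\le C\delta_i+Cm\sqrt{\alpha_*}M$, so in both cases $M\le C\delta_i$. If $v_{ek}(x_i)=0$, then $(\nabla g(x_i))_{ek}=t_{ek}(x_i)$, which is at most $C\delta_i$ in absolute value. By \eqref{vhat},
\begin{equation}\label{weak}
v_{ek}(x_i)=0\quad\Longrightarrow\quad|\hat v_{ek}(x_l)|\le C\delta_i\quad(i\le l\le j).
\end{equation}

Consider the step from $x=x_i$ to $x^+=x_{i+1}$. The Wolfe condition says that $\ip{G^+-G}{d}\ge(1-\nu)\delta_i^2$. The function $g$ and the diagonal part of $q$ contribute at most $C\alpha_*\delta_i^2$ to the left side. Hence some edge satisfies
\begin{equation}\label{block}
\ip{v_e^+-v_e}{d_e}\ge c\delta_i^2.
\end{equation}
We show that this edge has different signs at $x_i$ and $x_j$.

\emph{Case 1: $e$ is inactive at $x_i$.} Then \eqref{block} gives $u_e(x_{i+1})\ge c\delta_i$. As long as $e$ is active, Lemma \ref{step}(d) and \eqref{weak} give $u_e(x_{l+1})\ge(1-\alpha_*)u_e(x_l)-C\alpha_*\delta_i$. Since $m\alpha_*$ is small, $e$ is still active at $x_j$.

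\emph{Case 2: $e$ is active at $x_i$.} We drop the subscript $e$ and write
$$\ip{v^+-v}{d}=w^+\sum_k(z_k^+-z_k)d_k+(w^+-w)\ip zd.$$
Here $|w^+-w|\le C\sqrt{\sigma\alpha_*}\,\delta_i$ by Lemma \ref{step}(e), and $|\ip zd|\le C\delta_i/\sqrt\sigma$ by \eqref{W}. So the last term is at most $C\sqrt{\alpha_*}\,\delta_i^2$. By \eqref{comp} and $\sigma\cW_e\succeq w\Lambda$, a term with $z_k\neq0$ is at most $C\alpha_*(1+w)d_k^2\le C\alpha_*\delta_i^2$. Thus \eqref{block} yields a $k$ with
$$z_k(x_i)=0,\qquad|z_k(x_{i+1})|\ge c\delta_i/\bar w,\qquad\text{where }\bar w=w(x_{i+1}).$$
As $|z_k(x_{i+1})|\le C\alpha_*\delta_i$, we have $\bar w\ge c/\alpha_*$. By \eqref{comp}, $u\ge1$ and $w\asymp\bar w$ at all the iterates considered. At any of them with $z_k\ne0$, \eqref{W} and \eqref{vhat} give
$$\hat v_k=wz_k+wd_k+(\sigma-w)\ip nd\,n_k.$$
Since $\sigma|\ip nd|=|\hat u-u|\le Cw$ and $|n_k|\le|z_k|/\lambda_2$, it follows from \eqref{weak} that $|d_k|\le C|z_k|+C\delta_i/\bar w$. Hence
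$$|z_k(x_{l+1})|\ge(1-C\alpha_*)|z_k(x_l)|-C\alpha_*\delta_i/\bar w.$$
Again $m\alpha_*$ is small, so $z_k(x_j)\ne0$. Thus $v_k(x_j)\ne0=v_k(x_i)$.

Both cases contradict the equality of the patterns, and the claim is proved.
\end{proof}

\subsection{Long steps}

For $0<s\le C\sigma$ let $\cL_s=\{x\in\cL:\sigma\delta(x)^2\le2s\}$. We estimate $F(\cL_s)$ by the argument behind Yomdin's quantitative Sard theorem \cite{Yomdin}. Two published results are needed.
\begin{itemize}
\item[(Y)] \cite[Chapter 4]{YC}. Consider the semialgebraic subsets of a fixed Euclidean ball that are described by a fixed number of polynomials of bounded degree. There is a constant $C$, independent of the coefficients, such that each of these sets has at most $C$ connected components, and any two points of a component are joined within it by a semialgebraic curve of length at most $C$.
\item[(L)] A special case of \cite[Theorem 3.1]{BDL}. Let $h$ be a polynomial and $\mathcal M$ a closed semialgebraic $C^1$ submanifold. For each $a\in\mathcal M$ there are $C,\theta>0$ such that $|h-h(a)|\le C\|{\rm grad}_{\mathcal M}h\|^{1+\theta}$ on $\mathcal M$ near $a$.
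\end{itemize}

\begin{lemma}\label{sard}
Let $r=(1+s)^{3/4}\sigma^{-1/2}$. The set $F(\cL_s)$ is covered by $C$ intervals of length $Cr$. For fixed $S$, it is covered by $C_S$ intervals of length $C_Sr^{1+\theta}$, where $C_S$ and $\theta\in(0,1/3)$ may also depend on $S$.
\end{lemma}
\begin{proof}
Fix the set $A$ of active edges. The set $\mathcal M=\{y:y_\circ=0,\ \|z_e(y)\|=\lambda_2\ \forall e\in A\}$ is a closed semialgebraic $C^1$ manifold. Let $x\in\cL_s$ have active set $A$, and put $y=\Pi_\cC(x)=x-v/\sigma\in\cD$. Then $z_e(y)=\lambda_2n_e$ for $e\in A$. So $y\in\mathcal M$, and $T$ is the projector onto the tangent space at $y$. By Lemmas \ref{level} and \ref{step}(b),
$$|F(x)-g_\infty(y)|\le C(1+s)/\sigma,\qquad\|{\rm grad}_{\mathcal M}\,g_\infty(y)\|\le\|t\|+C\sqrt{1+s}/\sigma\le Cr.$$
Note that $(1+s)/\sigma\le C\min\{r,r^{4/3}\}$. It is therefore enough to cover $g_\infty(Y)$, where
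$$Y=\{y\in\mathcal M\cap\cD:\ \|{\rm grad}_{\mathcal M}\,g_\infty(y)\|\le Cr\}.$$
Since $\nabla g_\infty$ is rational and $z_e$ is piecewise linear, (Y) applies to $Y$. Integration along the connecting curves shows that $g_\infty$ varies by at most $Cr$ on each component. For the second assertion, apply (L) to the polynomial $\prod_k\det(S^{(k)}+y^{(k)})=\exp(-g_\infty(y))$, cover $\mathcal M\cap\cD$ by finitely many of the neighborhoods, and decrease $\theta$ if necessary.
\end{proof}

\begin{lemma}\label{local}
There is a constant $\Delta_0\in(0,1/2]$ with the following property. Let $x,x'\in\cL_s$ have the same pattern. If $F(x)-F^*\le\Delta_0$, then $F(x)-F(x')\le C(1+\sqrt s)s/\sigma$. If the pattern has no shared edge, then $F(x)-F(x')\le Cs/\sigma$, whatever the gap.
\end{lemma}
\begin{proof}
Let $h=x'-x$, and put $\eta_e=-\ip{n_e}{(\nabla g(x))_e}$ for active $e$. The inequality $(u_e'-\eta_e)^2\ge0$ can be written as
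$$\frac{u_e'^2-u_e^2}{2\sigma}\ge\eta_e\big(\ip{n_e}{h_e}+\beta_e\big)-\frac{\ip{n_e}{G_e}^2}{2\sigma}.$$
The analogous inequality, without $\beta_e$, holds for each diagonal entry. Summing and using the strong convexity of $g$, we obtain
\begin{equation}\label{PL}
F(x')-F(x)\ge\ip th+c\|h\|^2+\sum_e\eta_e\beta_e-\frac{\|G\|^2}{2\sigma}.
\end{equation}
Suppose that $F(x)-F^*\le\Delta_0$, so that $\|x-x^*\|\le C\sqrt{\Delta_0}$. For small $\Delta_0$, \eqref{beta} gives $\ip{n_e}{v_e(x^*)}\ge0$. Since $v(x^*)=-\nabla g(x^*)$, we get $\eta_e\ge-C\sqrt{\Delta_0}$. Also $0\le\beta_e\le\|h_e\|^2/\lambda_2$, so the sum in \eqref{PL} is absorbed by half of $c\|h\|^2$. Hence
$$F(x)-F(x')\le C\|t\|^2+\|G\|^2/(2\sigma),$$
and Lemma \ref{step}(a,b) gives the first bound.

If no edge is shared, then $n_e'=n_e$ and $\beta_e=0$, so the last display holds for any gap. In this case $t_{ek}=0$ whenever $v_{ek}\ne0$, and hence $\|t\|\le C\delta$.
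\end{proof}

\subsection{Iteration complexity}

\begin{theorem}\label{upper}
Assume \eqref{bounded}, and let $\sigma\ge\sigma_0$ and $0<\epsilon\le1/2$. Under the Wolfe rule the following hold.
\begin{itemize}
\item[(a)] $N(\epsilon)\le C\big(\sqrt\sigma+\log(1/\epsilon)\big)$.
\item[(b)] For fixed $S$ there are $C_S$ and $\theta>0$ such that $N(\epsilon)\le C_S\big(\sigma^{(1-\theta)/2}+\log(1/\epsilon)\big)$.
\item[(c)] If $F(x_0)-F^*\le\Delta\le\Delta_0$, then $N(\epsilon)\le C\big((\sigma\Delta)^{1/3}\log(2+\sigma\Delta)+\log(1/\epsilon)\big)$.
\item[(d)] If no iterate has a shared edge, in particular if $K=1$, then $N(\epsilon)\le C\big(\log^2\sigma+\log(1/\epsilon)\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Delta\le C$ bound the initial gap, and let $s$ range over the integer powers of $2$. Let $m_s$ be the number of long steps $j<N(\epsilon)$ with $s\le\sigma\delta_j^2<2s$. By Lemma \ref{step}(b,c), only $c\epsilon\le s\le C\sigma$ can occur. Each such step lowers $F$ by at least $\mu\alpha_*s/\sigma$, and starts at a point where $\Psi\le C\log(2+s)$. By Lemma \ref{step}(c), $\Psi\le C\log(2+\sigma\Delta)$ at every iterate. Charge each run of short steps to the long step that follows it, if there is one. Lemma \ref{short} gives
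\begin{equation}\label{count}
N(\epsilon)\le C\log(2+\sigma\Delta)+C\sum_{c\epsilon\le s\le C\sigma}m_s\log(2+s).
\end{equation}
An interval of length $\ell$ contains the starting values $F(x_j)$ of at most $1+C\ell\sigma/s$ of the steps counted by $m_s$.

In case (d), Lemma \ref{local}, applied to each pattern, gives $m_s\le C$. In case (c), it gives
$$m_s\le C\min\{1+\sqrt s,\ \sigma\Delta/s\},$$
where the second bound comes from the total decrease. The terms of \eqref{count} with $s<1$ contribute $C\log(1/\epsilon)$. Splitting the others at $s=(\sigma\Delta)^{2/3}$ proves (c).

For (a), first take $\epsilon=\Delta_0$, so that $s\ge c$. Lemma \ref{sard} gives $m_s\le C\sqrt\sigma\,s^{-1/4}$. The dyadic series $\sum_{s\ge c}s^{-1/4}\log(2+s)$ converges, so $N(\Delta_0)\le C\sqrt\sigma$. Now apply (c) to the remaining iterates. The proof of (b) is the same, with $m_s\le C_S(1+\sigma^{(1-\theta)/2}s^{(3\theta-1)/4})$ and $(1-\theta)/2>1/3$.
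\end{proof}

\section{Lower bounds on the number of Newton steps}\label{sec:low}

\subsection{Near a solution with a shared edge}

In this subsection $S$ is fixed, constants may depend on $S$, and the GGL model is assumed to have a solution $\overline\Theta$. The dual solution $\overline X$ minimizes $g_\infty$ over $\cC$, and $\overline\Theta=-\nabla g_\infty(\overline X)$ is normal to $\cC$ at $\overline X$. Hence
$$z_e(\overline X)=\lambda_2\overline\Theta_e/\|\overline\Theta_e\|\qquad\text{for }e\in\overline E=\{e:\overline\Theta_e\ne0\}.$$
We take $R\ge g_\infty(\overline X)+1$. Since $F^*\le F(\overline X)$ and ${\rm dist}(x^*,\cC)\le C/\sigma$, Lemma \ref{level} shows that $x^*\to\overline X$ and $v(x^*)\to\overline\Theta$ as $\sigma\to\infty$, uniformly over the centers in \eqref{bounded}.

\begin{lemma}\label{stay}
For every $\eta>0$ there are $\Delta_1,\sigma_1>0$ with the following property. If $\sigma\ge\sigma_1$, $F(x)-F^*\le\Delta_1$ and all edges of $\overline E$ are active at $x$, then $\|x-\overline X\|+\|d\|\le\eta$, and these edges are active on all of $[x,x+d]$.
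\end{lemma}
\begin{proof}
As $\Delta_1\to0$ and $\sigma_1\to\infty$, we have $x\to\overline X$, $-\nabla g(x)\to\overline\Theta$, and $n_e\to\overline\Theta_e/\|\overline\Theta_e\|$ on $\overline E$. Thus $t\to0$. By Lemma \ref{step}(a,c), $\delta\to0$. Hence $d\to0$ and $\hat u_e\to\|\overline\Theta_e\|>0$ on $\overline E$. Now apply Lemma \ref{step}(d).
\end{proof}

\begin{theorem}\label{near}
Suppose that $\overline\Theta$ has a shared edge. There are $c,\Delta_1,\sigma_1>0$ such that, for all $\sigma\ge\sigma_1$ and $0<\Delta\le\Delta_1$, some $x_0$ with $F(x_0)-F^*\le\Delta$ satisfies
$$N(c\Delta)\ge c(\sigma\Delta)^{1/3}$$
for every choice of step sizes in $(0,1]$ that obeys \eqref{armijo}.
\end{theorem}
\begin{proof}
Let $e$ be shared in $\overline\Theta$. For large $\sigma$, all edges of $\overline E$ are active at $x^*$, and two entries of $z_e(x^*)$ are bounded away from zero. Obtain $x_0$ from $x^*$ by rotating these two entries, and those of the transposed edge, until $\|n_e(x_0)-n_e(x^*)\|=r$, with $r$ small. This does not change $q$. Since $\nabla g(x^*)=-v(x^*)$,
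$$F(x_0)-F^*\le-\ip{v(x^*)}{x_0-x^*}+Cr^2=u_e(x^*)\|z_e(x^*)\|r^2+Cr^2.$$
Choose $r\asymp\sqrt\Delta$ so that this is at most $\Delta$.

By Lemma \ref{stay}, $e$ is active at every iterate. In each step, \eqref{beta}, \eqref{W} and Lemma \ref{step}(e) give
$$\frac{\sigma\lambda_2}2\|n_e^+-n_e\|^2\le u_e^+-u_e-\alpha\sigma\ip{n_e}{d_e}\le3\sqrt{\sigma\alpha}\,\delta.$$
Squaring and summing with \eqref{armijo}, we find $\sum_j\|n_e(x_{j+1})-n_e(x_j)\|^4\le C\Delta/\sigma$. Let $N=N(c\Delta)$. For small $c$, strong convexity and \eqref{beta} give $\|n_e(x_N)-n_e(x^*)\|\le r/2$. By H\"older's inequality,
$$r/2\le\sum_{j<N}\|n_e(x_{j+1})-n_e(x_j)\|\le N^{3/4}(C\Delta/\sigma)^{1/4},$$
which is the assertion.
\end{proof}

Theorem \ref{near} also covers the truncated conjugate gradient (CG) directions of \cite{ZZST}, provided that CG starts from zero and the residual bound $\bar\eta$ is below a constant. Indeed, $d$ and $v+\sigma\cW d$ then differ from their exact values by at most $C\bar\eta$, so the edges of $\overline E$ remain active. The rest of the proof uses only the identity $\ip d{Hd}=-\ip Gd$, which CG iterates satisfy.

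For backtracking we can match Theorem \ref{near} under \emph{strict complementarity}. This means that $\|z_e(\overline X)\|<\lambda_2$ for $e\notin\overline E$, and that $|\overline X_{ek}|<\lambda_1$ whenever $e\in\overline E$ and $\overline\Theta_{ek}=0$. The starting point constructed above then has the off-diagonal signs of $\overline\Theta$ as its pattern.

\begin{proposition}\label{back}
Assume strict complementarity. Let $\sigma$ be sufficiently large, and let $x_0$ have a sufficiently small gap and the off-diagonal signs of $\overline\Theta$ as its pattern. Under either rule the pattern never changes, and the bound of Theorem \ref{upper}(c) holds. If $\overline\Theta$ has no shared edge, then so does the bound of Theorem \ref{upper}(d).
\end{proposition}
\begin{proof}
By Lemma \ref{stay} with small $\eta$, the pattern is constant on every segment $[x_j,x_j+d_j]$. For small $\alpha_*$, Lemma \ref{smooth}(b) shows that a short step has $\alpha^2b_e\ge c(1+u_e)/\alpha_*$ for some $e$. By Lemma \ref{smooth}(a), the step then raises $\Psi$ by at least $1$. So the conclusion of Lemma \ref{short} holds. That lemma was the only use of the Wolfe rule in Theorem \ref{upper}.
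\end{proof}

\subsection{Far from the solution}

We now give two examples in which the optimal graphs are empty, but the Newton method is slow to discard its shared edges. In both, $\Omega_0=\Theta_0=(I,\dots,I)$, $\lambda_1=\lambda_2=\lambda$, and
$$\kappa=U^{3/2}\sigma^{-1/2},$$
where $U$ is a large constant chosen below. Each example comes with an arc $y(\vartheta)$, $\vartheta\in J$, in $\cC$.

\medskip\noindent{\bf Example A.} Let $p=K=2$, $\lambda=1$, and
$$S^{(1)}=\begin{pmatrix}4&0\\0&5\end{pmatrix},\qquad S^{(2)}=\begin{pmatrix}2&-1\\-1&4\end{pmatrix}.$$
Let $y_\circ=0$, $y_{(1,2)}=(1+\cos\vartheta,\,1+\sin\vartheta)$ and $J=[\kappa^{1/5},2\kappa^{1/5}]$. With $\xi=1-\cos\vartheta$,
$$\exp(-g_\infty(y(\vartheta)))=(16+4\xi-\xi^2)(8-2\xi+\xi^2)=128+6\xi^3-\xi^4.$$

\noindent{\bf Example B.} Let $p=4$, $K=3$, $\lambda=1/10$ and $J=[\pi/6,\pi/3]$. Label the variables $0,1,2,3$, and read $k+1,k+2$ cyclically in $\{1,2,3\}$. With rows and columns in the order $(0,k,k+1,k+2)$, let
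$$S^{(k)}=\begin{pmatrix}1&\kappa-\lambda&-\lambda&0\\ \kappa-\lambda&1&-2\lambda&0\\-\lambda&-2\lambda&1&0\\0&0&0&1\end{pmatrix},\quad
y^{(k)}=\lambda\begin{pmatrix}0&1+\cos\vartheta&1+\sin\vartheta&0\\1+\cos\vartheta&0&2&0\\1+\sin\vartheta&2&0&0\\0&0&0&0\end{pmatrix}.$$
The matrices $S^{(k)}$ converge to positive definite limits as $\sigma\to\infty$, and
$$g_\infty(y(\vartheta))=-3\log(1-\lambda^2-\kappa^2-2\lambda\kappa\cos\vartheta).$$
On an edge $(0,k)$, the vector $z_e(y)$ is a permutation of $\lambda(\cos\vartheta,\sin\vartheta,0)$. On an edge $e=(k,k+1)$, its only nonzero entry is $z_{ek}=\lambda$, and
\begin{equation}\label{pos}
-(\nabla g_\infty(y))_{ek}=\frac{(\kappa+\lambda\cos\vartheta)\lambda\sin\vartheta}{\det(S^{(k)}+y^{(k)})}\ge c.
\end{equation}

\begin{theorem}\label{far}
There are constants $U,R,c>0$ such that, for all large $\sigma$, each example has a starting point satisfying \eqref{bounded} from which, under either rule,
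$$N(1/50)\ge c\,\sigma^{2/5}\quad\text{in Example A},\qquad N(1/50)\ge c\sqrt\sigma\quad\text{in Example B}.$$
\end{theorem}
\begin{proof}
In both examples, the formulas above give
\begin{equation}\label{slope}
\Big|\frac{d}{d\vartheta}\,g_\infty(y(\vartheta))\Big|\asymp\kappa\qquad(\vartheta\in J).
\end{equation}
In Example A let $\mathbb V=\mathbb Z$. In Example B let $\mathbb V$ be the subspace fixed by the simultaneous cyclic shift of the classes and of the variables $1,2,3$, and, for each $k$, by the sign change of row and column $k+2$ of the $k$-th matrix. These isometries preserve $F$ and the definitions of $H$ and $T$. Hence $d$, $t$ and $Td$ lie in $\mathbb V$ whenever $x$ does. Fix a large $R$, and let $L$ be a constant with $\|\nabla g\|\le L-1$ on $\cD$.

We choose constants in the order $C_2$ (large), $c_1$ (small), $U$ (large, with $c_1U\ge4L$), and then let $\sigma\to\infty$. Until the last step, $c$ and $C$ are independent of these choices, while $O(\cdot)$ may depend on $C_2,c_1,U$. Call $x\in\mathbb V$ \emph{trapped} if
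\begin{itemize}
\item all edges are active, and $\Pi_\cC(x)=y(\vartheta)$ with $\vartheta\in J$;
\item the common value $u$ of $u_e$ on the shared edges lies in $[c_1U,C_2U]$;
\item the part $v_\flat$ of $v$ on the diagonal and on the unshared edges has norm at most $L$.
\end{itemize}
A trapped point has $F(x)=g_\infty(y(\vartheta))+O(1/\sigma)$, so it lies in $\cL$. The point that cancels the off-diagonal entries of $S$ belongs to $\cC$. Comparison with it shows that the gap at a trapped point is at least $\log(160/128)-o(1)$ in Example A and $-3\log0.99-o(1)$ in Example B. Both exceed $1/50$. We show that the successor of a trapped point is trapped unless its angle leaves $J$.

\smallskip\emph{Step 1: the Newton direction.} The space $T\mathbb V$ is the line spanned by $y'(\vartheta)$. Thus $\|t\|\asymp\kappa$ by \eqref{slope} and Lemma \ref{level}. Also $\|G\|\asymp u$. Lemma \ref{step}(a) gives
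\begin{equation}\label{dec}
\sigma\delta^2\asymp u^2+U^3/u.
\end{equation}
So $\|d\|=O(\sigma^{-1/2})$ and $\|\hat v\|\le L$. From $\sigma(I-T)d=(I-T)\hat v-v$ we get $\|(I-T)d\|\le Cu/\sigma$. The tangential part of the Newton equation is $(w+T\nabla^2g)Td=-t+O(1/\sigma)$, where $w\asymp u$ is the value of $w_e$ on the shared edges. Consequently $\|Td\|\asymp\kappa/u$, and
\begin{equation}\label{bsize}
b_e\asymp U^3/u^2\ \text{ on shared edges},\qquad\sigma|\ip{\nabla g}{d}|\le C(U^3/u+u).
\end{equation}

\emph{Step 2: the pattern is constant on $[x,x+d]$.} The nonzero entries of the $z_e$ are at least $c\kappa^{1/5}$, which is much larger than $\|d\|$. The other entries vanish throughout $\mathbb V$. So Lemma \ref{smooth}(a) applies. The unshared edges stay active by \eqref{pos} and Lemma \ref{step}(d). Hence $v_\flat(x+\alpha d)=(1-\alpha)v_\flat+\alpha\hat v_\flat$, which has norm at most $L$. On the shared edges,
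\begin{equation}\label{ualpha}
u(\alpha)\ge(1-\alpha)u-\alpha L+c\alpha^2U^3/u^2.
\end{equation}
For $\alpha\le1/2$ this is at least $u/4$. For $\alpha\ge1/2$ it is at least $cU/C_2^2-L\ge c_1U$, by the choice of $c_1$ and $U$. So the shared edges stay active too.

\smallskip\emph{Step 3: $u^+\le C_2U$.} We have $g(x^+)-g(x)\ge\alpha\ip{\nabla g}d$ and $\|v_\flat^+\|^2\ge\|v_\flat\|^2-C\alpha$. Inserting these, \eqref{dec} and \eqref{bsize} into \eqref{armijo}, with $q=\|v\|^2/(2\sigma)$, gives
$$(u^+)^2\le u^2+\alpha\,(CU^3/u+Cu-cu^2).$$
Hence $u^+\le u$ if $u\ge C_1U$, for a suitable constant $C_1$. If $u<C_1U$, we use $\alpha U^{3/2}/u\le C(1+u^+)^{1/2}$, which follows from \eqref{ualpha}, to get
$$(u^+)^2\le CU^2+CU^{3/2}(1+u^+)^{1/2}.$$
This implies $u^+\le C_2U$ for a constant $C_2\ge C_1$ that does not depend on $c_1$ or $U$.

\smallskip\emph{Step 4: $u^+\ge c_1U$.} By Step 2, only the case $u<4c_1U$ remains. Lemma \ref{smooth}(b) and \eqref{bsize} give $\alpha+\alpha^3U^3/u^3\ge c$, so $\alpha\ge cu/U$. Then \eqref{ualpha} yields $u^+-u\ge\alpha(cU^2/u-2u)$, which is nonnegative for small $c_1$.

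\smallskip\emph{Step 5: counting.} The point $x^+\in\mathbb V$ has the same pattern as $x$. Its projection is therefore $y(\vartheta^+)$, with $|\vartheta^+-\vartheta|\le C\|d\|=O(\sigma^{-1/2})$, and it is trapped if $\vartheta^+\in J$. Start at the midpoint of $J$, with $x_\circ=0$, $u=U$, and $u_e=1/3$ on any unshared edges. The iterates remain trapped for at least a constant times $|J|\sqrt\sigma$ steps. Finally, $|J|$ has order $\sigma^{-1/10}$ in Example A and is constant in Example B.
\end{proof}

Example B shows that the term $\sqrt\sigma$ in Theorem \ref{upper}(a) is optimal up to a constant factor. By Theorem \ref{upper}(b), its slight dependence on $\sigma$ through $S$ cannot be avoided. Example A shows that Theorem \ref{upper}(c) fails without a restriction on the initial gap, even for fixed data.

\section{Concluding remarks}\label{sec:end}

The non-polyhedrality of the GGL regularizer does not affect the outer convergence theory of the PPDNA, but it determines the worst-case cost of the inner iterations. That cost is polylogarithmic in $\sigma$ without shared edges, of order $\sigma^{1/3}$ up to a logarithm near a solution that has one, and of order $\sqrt\sigma$ in general. Locally the governing quantity is $\sigma\Delta$. A large $\sigma$ is therefore cheap when the warm start has a gap of order $1/\sigma$, which supports the practice in \cite{ZZST} of increasing $\sigma$ gradually.

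Our constants grow very rapidly with $p$ and $K$, so the results describe the dependence on $\sigma$ and $\epsilon$ only. Starting points with $F(x_0)$ unbounded in $\sigma$ are not covered. We have not proved Theorem \ref{upper}(a) for pure backtracking. Theorem \ref{far} uses exact Newton directions, and we do not know whether truncating CG lowers the global exponent.

\begin{thebibliography}{99}\small
\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis, The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim., 17 (2007), pp.~1205--1223.
\bibitem{Brooks} S. Brooks, Higher-order corrections to optimisers based on Newton's method, arXiv:2307.03820.
\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim., 20 (2010), pp.~2833--2852.
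\bibitem{DWW} P. Danaher, P. Wang, and D. M. Witten, The joint graphical lasso for inverse covariance estimation across multiple classes, J. R. Stat. Soc. Ser. B, 76 (2014), pp.~373--397.
\bibitem{Deng} K. Deng, A semismooth Newton method for the proximal point equation in composite convex optimization, arXiv:2612.44569.
\bibitem{ELRS} G. Even, Z. Lotker, D. Ron, and S. Smorodinsky, Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks, SIAM J. Comput., 33 (2003), pp.~94--136.
\bibitem{FG} K. Fountoulakis and J. Gondzio, A second-order method for strongly convex $\ell_1$-regularization problems, Math. Program., 156 (2016), pp.~189--219.
\bibitem{LST} X. Li, D. Sun, and K.-C. Toh, A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems, SIAM J. Optim., 28 (2018), pp.~433--458.
\bibitem{LP} X. Li, D. Sun, and K.-C. Toh, An asymptotically superlinearly convergent semismooth Newton augmented Lagrangian method for linear programming, SIAM J. Optim., 30 (2020), pp.~2410--2440.
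\bibitem{NW} J. Nocedal and S. J. Wright, Numerical Optimization, 2nd ed., Springer, 2006.
\bibitem{WLL} H. Wang, Y. Liu, and Y.-J. Liu, A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure, arXiv:2606.14041.
\bibitem{Yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann., 264 (1983), pp.~495--515.
\bibitem{YC} Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.
\bibitem{FGL} N. Zhang, Y. Zhang, D. Sun, and K.-C. Toh, An efficient linearly convergent regularized proximal point algorithm for fused multiple graphical Lasso problems, SIAM J. Math. Data Sci., 3 (2021), pp.~524--543.
\bibitem{ZZST} Y. Zhang, N. Zhang, D. Sun, and K.-C. Toh, A proximal point dual Newton algorithm for solving group graphical Lasso problems, SIAM J. Optim., 30 (2020), pp.~2197--2220; arXiv:1906.04647.
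\end{thebibliography}

\end{document}
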